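# Kolmogorov–Arnold Networks: Polynomial Shapes and Optimal Grid Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Spline Kolmogorov–Arnold networks (KANs) need exponentially many coefficients to approximate the unit ball of $C^n([0,1]^d)$. We ask whether the shape of the network must be large, or only its grid. We prove that the grid can carry the whole cost. A single shape, of depth $O(1+n/d)$ and width $O(n^2d(n+d))$, has worst-case error of order $(G\log G)^{-n/d}$ at grid size $G$, and no fixed shape has a better order. Constructions that store Taylor coefficients use $\binom{n+d-1}{d}$ lookups per input to reach this exponent. We also show that the KAN scaling law $G^{-(k+1)}$ for degree-$k$ splines requires no compositional structure. One two-layer KAN of polynomial width attains it in $L^2$ for every target in $C^{(k+1)d+1}$, and three layers attain it uniformly. Finally, we locate the exponent at which structure becomes necessary. In high dimension and for $k\ge2$, depth $L$ and $d^\gamma$ edges give an exponent of about $L\gamma$ on all smooth targets, while any exponent above $L(\gamma+1)$ forces the target to satisfy an algebraic differential equation.

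## 1 Introduction

A spline-KAN has two kinds of size. Its *shape* determines the number of edges, and its *grid size* $G$ determines how many coefficients each edge stores. A forward pass reads only $k+1$ coefficients per edge, where $k$ is the spline degree. The shape therefore governs computation, while the grid governs memory. Liu et al. (2024) keep a small shape fixed, refine the grid, and prove the rate $G^{-(k+1)}$ for targets that are compositions of smooth univariate functions and sums.

Ni et al. (2026) show that KANs suffer from the curse of dimensionality (CoD) on the unit ball of $C^n$. A KAN of depth $L$ and width $w$ that reaches accuracy $\epsilon$ on this ball must satisfy
$$Lw^4(G+k)^2\ \ge\ c\,(\epsilon_0/\epsilon)^{d/(2n)} .$$
They attribute the favorable rate of Liu et al. to the structure of the target. Their inequality constrains a product, which leaves a question: *must the shape be large when the target has no structure?*

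There is a good reason to expect so. A small shape with one lookup table gives the rate $G^{-1/d}$, which makes no use of smoothness. The usual route to $G^{-n/d}$ stores a Taylor polynomial in each cell and evaluates it term by term. A dimension-free exponent needs $n$ proportional to $d$, and the polynomial then has exponentially many terms. Moreover, a small network of *smooth* edges cannot reproduce a generic Taylor polynomial, because it has too few local parameters.

We show that a polynomial-size shape suffices nonetheless. The network stores values of the local polynomials at carefully chosen arguments, and recovers any other value from a few of them. Our results are as follows.

1. One polynomial-size shape attains the exact optimal order $(G\log G)^{-n/d}$, with explicit dependence of the constants on $n$ and $d$ (Theorem 1).
2. Two layers of polynomial width attain $G^{-(k+1)}$ in $L^2$ on all sufficiently smooth targets. The smoothness required is within one derivative of what is necessary (Theorem 2).
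3. With depth $L$ and $d^\gamma$ edges, the best exponent valid for all smooth targets is asymptotic to $L\gamma$. Faster convergence certifies structure (Theorem 3 and Corollary 1).

## 2 Related Work

### 2.1 Rates on broad function classes

Table-based versions of the superposition theorem of Kolmogorov (1957) handle continuous or Hölder targets (Kůrková, 1992; Schmidt-Hieber, 2021). On Lipschitz functions, a table with $G$ entries gives error of order $G^{-1/d}$.

For higher smoothness, Yarotsky (2017) and Lu et al. (2021) build ReLU networks that process every local Taylor coefficient. Turner et al. (2021) obtain near-optimal storage and fast queries in fixed dimension by interpolating $\binom{n+d-1}{d}$ stored values per query.

For KANs, Wang et al. (2025) obtain Sobolev rates by increasing the depth, and Kratsios et al. (2025) obtain Besov rates by increasing the width. In both cases the number of edges grows as a power of $1/\epsilon$. We know of no earlier construction that attains the exponent $n/d$ with a number of lookups polynomial in $n$ and $d$.

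### 2.2 Tables for polynomial evaluation

Our two main devices come from algebraic algorithms. Kedlaya and Umans (2011) evaluate a polynomial from tables of its values modulo small primes, and Ghosh et al. (2023) extend such methods to numerical multipoint evaluation. Björklund et al. (2019) and Bhargava et al. (2022) recover a value by interpolation along a curve through tabulated points.

Tabulating all short local descriptions is the Four Russians method (Arlazarov et al., 1970). Yarotsky (2017) uses a similar cache to gain a logarithm on univariate Lipschitz functions. Our count of descriptions follows Kolmogorov and Tikhomirov (1959). The new step in Theorem 1 is a decomposition into scales for which the tables have optimal size and their number does not grow with $G$.

### 2.3 Obstructions to superposition

Counting Taylor coefficients shows that a generic analytic function is not a fixed superposition of smooth functions of fewer variables. This argument goes back to Hilbert (1902) and Ostrowski (1920). Theorem 3 combines it with the counting of polynomial pieces along lines used by Telgarsky (2016). The result applies to approximation, and it assumes no bounds on the edge functions.

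## 3 Preliminaries

Throughout, $d\ge2$ and $n,k\ge1$. The letter $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$. Both may change from line to line. The target class is
$$F_{d,n}=\Big\{f\in C^n([0,1]^d):\ \max_{|\alpha|\le n}\|D^\alpha f\|_\infty\le1\Big\}.$$

### 3.1 Spline-KANs on a fixed frame

We use the standard spline-KANs of Ni et al. (2026). A *$(k,G)$-edge* is a linear combination of the $G+k$ B-splines of degree $k$ on $G+2k+1$ increasing knots. It has compact support. On its $G$ central intervals it is an arbitrary $C^{k-1}$ spline of degree $k$. Knots may differ between edges. A KAN of shape $[d_0,\dots,d_L]$, with $d_0=d$ and $d_L=1$, computes
$$x^{(0)}=x,\qquad x^{(l+1)}_j=\sum_i\phi^{(l)}_{j,i}\big(x^{(l)}_i\big).$$

**Definition 1 (Frame).** A *frame* $\mathcal A$ is a shape together with a set of $E$ edges that are allowed to be nonzero. It is *full* if every edge is allowed. We write $\mathcal A_G$ for the functions computed on $\mathcal A$ with $(k,G)$-edges, and set
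$$e_G(f)=\inf_{g\in\mathcal A_G}\|f-g\|_\infty,\qquad e_G(F_{d,n})=\sup_{f\in F_{d,n}}e_G(f).$$

The frame stays fixed as $G$ grows, and the number of coefficients is $E(G+k)$. Our upper bounds use knots that do not depend on $f$. Our lower bounds allow arbitrary knots.

### 3.2 Edges as tables

Put $M=\lfloor G/(k+1)\rfloor$.

**Lemma 1 (Prescribing an edge).** *Take at most $M$ disjoint compact intervals, possibly single points, and a polynomial of degree at most $k$ on each. Some $(k,G)$-edge agrees with all these polynomials on their intervals. Its knots depend only on the intervals, and it depends linearly on the polynomials. It is monotone across any gap between two constant polynomials.*

In particular, one edge can store an arbitrary table on $\{0,\dots,M-1\}$. Complete proofs of all statements are in Appendix A.

## 4 Optimal Rates on Polynomial Shapes

We first show how a KAN reads the digits of its input, and then construct tables addressed by those digits.

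### 4.1 Reading digits

Fix integers $\ell\ge1$ and $B\ge2$ with $4B\le M$. Let $N=B^\ell$ and $0<\eta\le1/(4d+4)$. As in Kolmogorov (1957), we use $d+1$ shifted grids. For a shift $s\in\{0,\dots,d\}$, put
$$y_i=(N-1)x_i+\frac{s}{d+1},\qquad z_i=\lfloor y_i\rfloor=\sum_{j=1}^{\ell}a_{ij}B^{\ell-j},\qquad \bar x=\frac zN,$$
where $0\le a_{ij}<B$. Then $\bar x\in[0,1)^d$ and $\|x-\bar x\|_\infty\le2/N$. We call $x$ *$s$-regular* if every $y_i$ is at distance at least $\eta$ from $\mathbb Z$.

**Lemma 2 (Digits and alarms).** *For each $s$ there are $\ell-1$ layers of width at most $d\ell+1$ with the following properties.*

*(a) For any real functions $\varphi_{ij}$ and any $v\in\mathbb R^d$, a node in layer $\ell$ with $d\ell$ incoming edges can compute $\sum_{i,j}\varphi_{ij}(a_{ij})+\langle v,x\rangle$ at all $s$-regular $x$.*

*(b) A node in layer $\ell$ computes an alarm $A_s(x)\in[0,d\ell]$. If $A_s(x)<1$, then $x$ is $s$-regular. Every $x$ has a shift $s$ with $A_s(x)=0$.*

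At irregular points a table may return an arbitrary value. One more layer cancels these values exactly.

**Lemma 3 (Selection).** *Let $\|f\|_\infty\le1$. Suppose that for each $s$ a KAN of depth $L'>\ell$, extending the layers of Lemma 2, computes $F_s$ with $|F_s-f|\le\delta$ at all $s$-regular points. Then a KAN of depth $L'+1$ approximates $f$ uniformly within $C_kd\,\delta$. It consists of these networks in parallel, each with its output node duplicated, and $O(d^2+dL')$ further edges.*

### 4.2 The exact order on the Sobolev ball

The following bound is the benchmark. It is the standard shattering argument (Yarotsky, 2017; Ni et al., 2026), with a VC-dimension estimate that counts only the edges present.

**Lemma 4 (Benchmark for every frame).** *Every frame of depth $L$ with $E$ edges satisfies*
$$e_G(F_{d,n})\ \ge\ \big(4\pi(n+1)\big)^{-n}\big(C_kL^2EG\log(2EG)\big)^{-n/d}.$$

**Theorem 1 (A polynomial shape is optimal).** *For all $d$ and $n$ there is a full frame of depth $\lceil20n/d\rceil+3$ and width at most $Cn^2d(n+d)$ such that, for all $k\ge1$ and $G\ge2$,*
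$$(C_knd)^{-Cn}\,(G\log G)^{-n/d}\ \le\ e_G(F_{d,n})\ \le\ (C_knd)^{Cn}\,(G\log G)^{-n/d}.$$

*Proof sketch.* Write the finest piecewise Taylor approximation as a sum of corrections between scales. On cubes that are $2^t$ times larger than the finest ones, the correction rounds to an integer polynomial whose values have $O(n^2t)$ bits. There are $2^{td}$ times fewer such cubes. This leaves room to tabulate each polynomial at all arguments modulo a prime of size about $2^{t/2}$, and $O(n^2)$ primes determine its value.

Doubling $t$ at each step covers all coarse scales in $O(n+d)$ steps. The remaining fine corrections on a cell have a description of at most $\log_2G$ bits. One table stores this description and a second decodes it. Packing the descriptions tightly gains the factor $\log G$. See Appendix A.5.

**Remark 1 (Memory and computation).** Theorem 1 reaches accuracy $\epsilon\in(0,1)$ with $G\le(C_knd)^{Cd}\epsilon^{-d/n}$. Each edge is evaluated by a binary search among its knots and $O_k(1)$ arithmetic operations. A forward pass thus takes $\mathrm{poly}(n,d,\log(1/\epsilon))$ real operations. A dense $\mathrm{ReLU}^k$-MLP reads all its parameters on every input, and it needs at least $c(\epsilon_0/\epsilon)^{d/(2n)}$ of them for $\epsilon\le\epsilon_0(n)$ (Ni et al., 2026, Lemma 4).

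### 4.3 The KAN scaling law without compositional structure

Theorem 1 already gives a dimension-free exponent when $n$ is proportional to $d$. A second construction does so with two layers.

**Theorem 2 (Scaling laws for all smooth targets).** *Let $\ell,m\ge1$ and $n=d\ell m+1$. In each case below, a frame with $O_{\ell,m}(d^{m+4})$ edges approximates every $f\in F_{d,n}$ with error at most $C_{d,k,\ell,m}\,G^{-\ell m}$.*

*(a) If $m\le k+1$, depth $\ell+1$ suffices in the $L^2$ norm. The hidden layers do not depend on $f$, and the last layer is linear in $f$.*

*(b) If $m\le k+1$, depth $\ell+2$ suffices in the uniform norm.*

*(c) If $k\ge2$, depth $\ell+2+2\lceil\log_2m\rceil$ suffices in the uniform norm.*

*In particular, for $n=(k+1)d+1$, the shape $[d,\ n^2d^{k+1},\ 1]$ attains the $L^2$ rate $G^{-(k+1)}$ on all of $F_{d,n}$.*

*Proof sketch.* Treat the digits of $\bar x$ as the coefficients of a polynomial curve. The curve passes through $\bar x$ at a small parameter value, and through a much coarser lattice at integer parameter values. Univariate interpolation along the curve recovers any local polynomial at $\bar x$ from polynomially many lattice values. The weights do not depend on $x$, and each address is a sum over coordinates, so a KAN layer can compute it. The polynomial pieces of the outer edges account for the displacement $x-\bar x$. See Appendix A.6.

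By Lemma 4, no frame attains the uniform rate $G^{-\ell m}$ on $F_{d,n}$ when $n<d\ell m$. The smoothness assumption is therefore within one derivative of the best possible for that norm.

## 5 The Boundary Between Architecture and Target Structure

Theorem 2 raises the exponent by adding layers or edges. We now show that, beyond the range these resources provide, the target itself must be special. Write $j^mf(x)=(D^\alpha f(x))_{|\alpha|\le m}$.

**Theorem 3 (Fast scaling forces structure).** *Let $\mathcal A$ have depth $L$ and $E$ edges, and suppose that $\binom{d+m}{d}>(k+1)E$. There is a nonzero polynomial $R$, depending only on $\mathcal A$, $k$ and $m$, with the following property. If $f\in C^m([0,1]^d)$ satisfies*
$$\liminf_{G\to\infty}\ G^{Lm}\inf_{g\in\mathcal A_G}\|f-g\|_{L^1}=0,$$
*then $R(j^mf(x))=0$ for all $x$. Consequently, almost every polynomial $f$ of degree at most $m$ has $e_G(f)\ge c_fG^{-Lm}$ for large $G$, with $c_f>0$.*

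*Proof sketch.* Along a line, a KAN has $O(G^L)$ polynomial pieces. On a random small stencil of spacing $cG^{-L}$, it therefore often agrees with a single network of polynomial edges. Such networks have only $(k+1)E$ parameters, so their derivatives satisfy a polynomial relation. An error of $o(G^{-Lm})$ transfers this relation to $f$. See Appendix A.7.

Let $\beta^*(d,L,\gamma)$ be the supremum of all $\beta$ for which some frame of depth at most $L$, with at most $d^\gamma$ edges, gives $e_G(f)=O_f(G^{-\beta})$ for every $f\in C^\infty([0,1]^d)$.

**Corollary 1 (The exponent supplied by the architecture).** *Let $k\ge2$, and let $\gamma\ge6$ and $L\ge2\lceil\log_2\gamma\rceil+3$ be integers. For all $d\ge d_0(k,L,\gamma)$,*
$$\big(L-2\lceil\log_2\gamma\rceil-2\big)(\gamma-5)\ \le\ \beta^*(d,L,\gamma)\ \le\ L(\gamma+1).$$

*Proof.* For the lower bound, apply Theorem 2(c) with $m=\gamma-5$ and $\ell=L-2\lceil\log_2\gamma\rceil-2$. It uses $O_{L,\gamma}(d^{\gamma-1})$ edges. For the upper bound, apply Theorem 3 with $m=\gamma+1$, since $\binom{d+\gamma+1}{d}>(k+1)d^\gamma$ for large $d$. ∎

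The ratio of the two bounds tends to one as $\gamma\to\infty$ and $L/\log\gamma\to\infty$. To leading order, the exponent is the depth times $\log_d$ of the number of edges, for every spline degree $k\ge2$.

Theorem 3 also shows that, for large $d$, a frame with $d^\gamma$ edges needs depth at least $n/(d(\gamma+1))$ to attain the exponent $n/d$. Hence the depth in Theorem 1 has the right order among polynomial-size frames whenever $n$ is polynomial in $d$.

## 6 Conclusion

For spline-KANs, the worst-case CoD can be confined to the grid. A polynomial-size shape attains the optimal order on the $C^n$ ball, and the scaling law $G^{-(k+1)}$ holds on a polynomial-size shape for every sufficiently smooth target. A dimension-free exponent therefore does not by itself indicate compositional structure. An exponent beyond the threshold of Theorem 3 does imply an algebraic constraint on the target.

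**Limitations.** These are approximation results. The constructed edges are very steep, and we make no claim about training or stability under noise. The constants in Theorems 2 and 3 depend on $d$ and are not tracked. We do not know whether two layers of polynomial width attain the rate of Theorem 2 uniformly. The lower bounds do not cover SiLU base branches.

## A Proofs

### A.1 Proof of Lemma 1

Place $k+1$ distinct knots $t_0,\dots,t_k$ inside each gap. The polynomials $(t-t_j)^k$ form a basis of the polynomials of degree at most $k$. Hence a unique combination of the truncated powers $(t-t_j)_+^k$ changes the polynomial on the left of the gap into the one on the right.

This uses at most $(k+1)(M-1)\le G-1$ interior knots. Add inactive knots as needed, and choose a central interval containing all the given intervals. Between two constants, the derivative is a compactly supported spline of degree $k-1$ on $k+1$ knots. It is a multiple of a B-spline, so it has one sign. ∎

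### A.2 Proof of Lemma 2

Put $r_{i0}=y_i$ and $r_{ij}=r_{i,j-1}-a_{ij}B^{\ell-j}\in[0,B^{\ell-j})$. Both $a_{ij}$ and $r_{ij}$ are affine functions of $r_{i,j-1}$ on each interval
$$[aB^{\ell-j}+\eta,\ (a+1)B^{\ell-j}-\eta],\qquad 0\le a<B.\tag{1}$$
For $j<\ell$, layer $j$ computes them by Lemma 1 and copies the earlier digits. Since $r_{i0}$ is affine in $x_i$, the first layer reads $x_i$ directly. The remainders are congruent to $y_i$ modulo 1, so all these computations are exact at $s$-regular points.

The input $x_i$ is an affine function of $a_{i1},\dots,a_{i,\ell-1}$ and $r_{i,\ell-1}$. The last digit is constant on each interval (1) with $j=\ell$. One edge from each of these $d\ell$ nodes therefore gives (a).

For (b), choose an edge $\chi_j$ that equals 1 within distance $\eta$ of $\{aB^{\ell-j}:0\le a\le B\}$ and 0 at distance at least $2\eta$ from this set. We impose this on a compact interval containing every value that the remainder nodes take on the cube. It requires $2B+3\le M$ intervals, and $0\le\chi_j\le1$ there by monotonicity.

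Apply $\chi_j$ to the node intended to hold $r_{i,j-1}$. Accumulate all the results in one node per layer, ending with $A_s$.

If $y_i$ is at distance less than $\eta$ from $\mathbb Z$, there is a first $j$ for which $r_{i,j-1}$ lies outside the intervals (1). That remainder has been computed exactly, so it contributes 1 to $A_s$. Thus $A_s<1$ implies regularity.

If every $y_i$ is at distance at least $2\eta$ from $\mathbb Z$, then $A_s=0$. Since $4\eta\le1/(d+1)$, each coordinate violates this condition for at most one shift. One of the $d+1$ shifts remains. ∎

### A.3 Proof of Lemma 3

If $\delta>1$, use the zero network. Otherwise copy the alarms to layer $L'-1$. Choose an edge $\kappa$ with $\kappa(0)=5$ that decreases to zero and vanishes on $[1,d\ell]$. Put
$$\Gamma_s=\sum_{s'<s}\kappa(A_{s'}).$$
Then $\Gamma_0=0$ and $5\le\Gamma_{d+1}\le5(d+1)$.

Layer $L'$ holds $F_s+\Gamma_s$ and $F_s+\Gamma_{s+1}$ for each $s$. The two nodes use identical edges for $F_s$. Choose an edge $\Psi$ equal to the identity on $[-2,2]$ and to zero on $[3,5d+7]$. It is $C_k$-Lipschitz on $[-2,5d+7]$. The output is
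$$g=\sum_{s=0}^d\big[\Psi(F_s+\Gamma_s)-\Psi(F_s+\Gamma_{s+1})\big].$$

Replace every $F_s$ by $f$ in this sum. If $\kappa(A_s)=0$, the $s$-th term is zero before and after the replacement. Otherwise $x$ is $s$-regular, and the term changes by at most $2C_k\delta$. The new sum telescopes to $\Psi(f)-\Psi(f+\Gamma_{d+1})=f$. ∎

### A.4 Proof of Lemma 4

We use the main upper bound of Bartlett et al. (2019). Consider a network with $W$ weights and biases and $L_0$ layers, whose activations are piecewise polynomials with two pieces and degree at most $k$. Its VC-dimension is $O_k(L_0W\log W+L_0^2W)$.

Each spline edge is a combination of the truncated powers at its knots. Use one unit for each knot of each edge, and one identity unit for each KAN node. This gives $W=O_k(EG)$ and $L_0\le2L$, with the knots appearing as biases. The VC-dimension of $\mathcal A_G$ is therefore at most $V=C_kL^2EG\log(2EG)$.

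Let $\psi(t)=\cos^{2n+2}(\pi t)$ for $|t|\le1/2$, and $\psi(t)=0$ otherwise. Then $\psi\in C^n$, and Bernstein's inequality gives $\|\psi^{(j)}\|_\infty\le(2\pi(n+1))^j$ for $j\le n$.

Put $N_0=\lfloor V^{1/d}\rfloor+1\le2V^{1/d}$, and divide the unit cube into $N_0^d$ equal cubes. On the cube with center $c$, place $\pm h\prod_i\psi(N_0(x_i-c_i))$, where $h=(2\pi(n+1)N_0)^{-n}$. Every choice of signs gives a member of $F_{d,n}$. If $e_G(F_{d,n})<h$, then $\mathcal A_G$ shatters $N_0^d>V$ points, a contradiction. ∎

### A.5 Proof of Theorem 1

The lower bound follows from Lemma 4, because the depth and the number of edges are polynomial in $n$ and $d$. We prove the upper bound.

**Step 1: parameters.** Let $\mu=\binom{n-1+d}{d}$ be the number of monomials of degree less than $n$. It is at most each of $(d+1)^n$, $n^d$ and $2^{n+d}$. Put
$$\ell=\lceil20n/d\rceil,\qquad \tau=C_0\lceil\log_2(2nd)\rceil,\qquad \Lambda=30n\mu\tau .$$
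Choose the absolute integer $C_0$ so large that
$$\mu+n\le2^{n\tau},\qquad \tau\ge4+4\log_2\ell,\qquad 2^\tau>9n^2,$$
and that $(2^{t/2},2^{t/2+1}]$ contains at least $9n^2$ primes for every $t\ge\tau$. The last condition can be met by Chebyshev's estimates.

If $M<2^{(\tau+1)d}$, the claimed upper bound is at least one for suitable constants, and the zero network suffices. Otherwise let $q>\tau$ be the largest integer with $2^{qd}\le M$. Set
$$\theta=\lceil q/\Lambda\rceil,\qquad \rho=\lfloor d^{-1}\log_2\theta\rfloor,\qquad J=q+\rho,\qquad \epsilon=(2d)^n2^{-Jn}.$$
Then $\rho<\theta$ and $\tau\theta\le J\le2q$. If $\theta\ge2$, we also have $\Lambda\theta\le2q$.

Use Lemma 2 with $B=2^{qd-2}$, and fix a shift $s$. The coordinates of $\bar x$ have $\log_2N\ge10nq\ge5nJ$ binary digits. Since $B$ is a power of two, any integer formed from consecutive binary digits of $\bar x_i$ is a sum $\sum_j\varphi_j(a_{ij})$ of nonnegative integers.

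**Step 2: scales.** A *cube of height $t$* is a half-open dyadic cube of side $2^{t-J}$. For $t\le J$, let $T_t$ equal, on each such cube, the Taylor polynomial of $f$ of degree $n-1$ at the lower corner. For $t>J$, put $T_t=0$. Taylor's theorem gives $|f-T_\tau|\le2^{n\tau}\epsilon$.

Consider the heights
$$\tau,\ \tau+1,\ \dots,\ \tau+\rho,\ \tau\theta,\ 2\tau\theta,\ 4\tau\theta,\ \dots$$
Delete repetitions, and stop at the first term exceeding $J$. That term is at most $2J$. A *block* is a pair $t<t'$ of consecutive terms. Then $T_\tau$ is the sum of $T_t-T_{t'}$ over all blocks.

Call a block *coarse* if $t\ge\tau\theta$, and *fine* otherwise. Since $J\le2\Lambda\theta$, the number of coarse blocks is at most $1+\log_2(60n\mu)=O(n+d)$.

Let $Q$ be a cube of height $t$, with corner $x_Q$ and side $H$. Define the polynomial $\Delta_Q(u)=(T_t-T_{t'})(x_Q+Hu)$ for $u\in[0,1)^d$. We claim that
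$$\text{the absolute values of the coefficients of }\Delta_Q\text{ sum to at most }2^{nt'}\epsilon.\tag{2}$$
If $t'\le J$, put $H'=2^{t'-J}$. Taylor's theorem applied to $D^\alpha f$ gives
$$|D^\alpha(f-T_{t'})(x_Q)|\le\frac{(dH')^{n-|\alpha|}}{(n-|\alpha|)!}.$$
The sum in (2) is therefore at most
$$\sum_{j<n}\frac{(dH)^j(dH')^{n-j}}{j!\,(n-j)!}\le(2dH')^n=2^{nt'}\epsilon.$$
If $t'>J$, the sum is at most $\sum_{j<n}d^j/j!\le(2d)^n\le2^{nt'}\epsilon$.

**Step 3: rounding.** For a block $(t,t')$, put $Z=2^{2nt'}$. Let $Q$ be the cube of height $t$ containing $\bar x$, and write $\bar x=x_Q+Hu$.

Round the coefficients of $\Delta_Q$ toward zero to multiples $e_\alpha2^{-nt'}\epsilon$, with $e_\alpha\in\mathbb Z$. By (2), $\sum_\alpha|e_\alpha|\le Z$. Replace $u$ by $\zeta/Z$, where $\zeta=\lfloor Zu\rfloor$. The rounded value is
$$\widetilde\Delta=2^{-nt'}\epsilon\,Z^{1-n}P_Q(\zeta),\qquad P_Q(\zeta)=\sum_{|\alpha|<n}e_\alpha Z^{n-1-|\alpha|}\zeta^\alpha .$$
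The polynomial $P_Q$ has integer coefficients, and $|P_Q(\zeta)|\le Z^n$.

The two roundings cost at most $(\mu+n)2^{-nt'}\epsilon$. The values $t'$ are distinct, so the total over all blocks is at most $(\mu+n)\epsilon\le2^{n\tau}\epsilon$. Also $|f(x)-f(\bar x)|\le2d/N\le\epsilon$. Hence
$$\Big|f(x)-\sum_{\text{blocks}}\widetilde\Delta\Big|\le3\cdot2^{n\tau}\epsilon.\tag{3}$$
The cube $Q$ and the vector $\zeta$ are read from the first $J-t+2nt'\le5nJ$ binary digits of the coordinates. We now compute the sum in (3) exactly at $s$-regular points.

**Step 4: coarse blocks.** Here $t'=2t$, so $|P_Q(\zeta)|\le2^{4n^2t}$. Choose $9n^2$ distinct primes in $(2^{t/2},2^{t/2+1}]$. Their product $\Pi$ exceeds $4\cdot2^{4n^2t}$.

Fix one of these primes $p$. Write $\zeta_i$ as a sum of $\ell$ functions of single digits, as in Step 1, and reduce each summand modulo $p$. The resulting sum $\zeta_{i,p}$ lies in $[0,\ell p)$ and is congruent to $\zeta_i$ modulo $p$. With $c_i=\lfloor2^{J-t}\bar x_i\rfloor$, define the address
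$$I_p=\sum_{i=1}^d(c_i\ell p+\zeta_{i,p})K^{i-1},\qquad K=2^{J-t}\ell p .$$
A node in layer $\ell$ computes it by Lemma 2(a). Since $\rho<\theta\le t/4$ and $1+\log_2\ell\le t/4$, we have $K\le2^q$. Thus $0\le I_p<M$.

The address determines $Q$ and $\zeta$ modulo $p$, and hence $P_Q(\zeta)$ modulo $p$. Choose an integer $\omega_p$ with $\omega_p\Pi/p\equiv1\pmod p$. One edge can then map $I_p$ to the fractional part $\{\omega_pP_Q(\zeta)/p\}$. A node in layer $\ell+1$ adds these values. By the Chinese remainder theorem,
$$\Sigma=\sum_p\Big\{\frac{\omega_pP_Q(\zeta)}{p}\Big\}\equiv\frac{P_Q(\zeta)}{\Pi}\pmod 1 .$$

Now $0\le\Sigma<9n^2$ and $|P_Q(\zeta)/\Pi|\le1/4$. So $\widetilde\Delta$ is a fixed affine function of $\Sigma$ on each interval $[e-\frac14,e+\frac14]$, for integers $0\le e\le9n^2$. There are at most $M$ such intervals. One further edge delivers $\widetilde\Delta$ to layer $\ell+2$.

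**Step 5: fine blocks.** These exist only when $\theta\ge2$. A *cell* is a cube of height $\tau+\rho$. There are $2^{(q-\tau)d}\le M$ cells.

The *type* of a cell lists the integers $e_\alpha$ for all fine blocks and all relevant subcubes of the cell, in a fixed relative order. In a block $(t,t')$, each integer has at most $2Z+1\le2^{3nt'}$ possible values. Since $2^{\rho d}\le\theta$, the number of bits in a type is at most
$$3n\mu\Big(\tau\theta+\sum_{j=0}^{\rho-1}(\tau+j+1)2^{(\rho-j)d}\Big)\le3n\mu\theta(3\tau+4)\le12n\mu\tau\theta .$$

The *position* of $\bar x$ consists of the binary digits in places $q-\tau+1,\dots,J-\tau+2n\tau\theta$ of every coordinate. It has $d(\rho+2n\tau\theta)\le3nd\tau\theta$ bits.

Type and position determine the sum of $\widetilde\Delta$ over the fine blocks. Together they have at most
$$15n\mu\tau\theta d=\Lambda\theta d/2\le qd$$
bits, so they fit in one address below $M$.

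Two nodes in layer $\ell$ compute the cell index and the position. A node in layer $\ell+1$ concatenates the tabulated type of the cell with the position. One more table delivers the fine sum to layer $\ell+2$.

**Step 6: assembly.** For each shift we have built a network of depth $\ell+2$ and width $O(n^2(n+d))$ that satisfies (3) at regular points. Lemma 3 gives depth $\ell+3$ and width $O(n^2d(n+d))$. Padding with zero edges makes the shape independent of $G$ and $k$. The uniform error is at most $C_kd\,2^{n\tau}(2d)^n2^{-Jn}$.

Finally,
$$2^q\ge\tfrac12M^{1/d},\qquad 2^\rho\ge\tfrac12(q/\Lambda)^{1/d},\qquad q\ge\frac{\log_2M}{2d},\qquad \Lambda\le30n^{d+1}\tau.$$
These give $2^J\ge(C_knd)^{-C}(G\log G)^{1/d}$. Since $2^\tau\le(2nd)^C$, the upper bound follows. ∎

### A.6 Proof of Theorem 2

Constants in the error bounds may depend on $d,k,\ell,m$, so we may assume that $G$ is large. Put
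$$r=n-1=d\ell m,\qquad q=nd\ell,\qquad S=nq.$$
Let $b$ be the largest integer with $b^{nd}S^{qd}\le M$. Use Lemma 2 with $B=b^{nd}$. Then $N=b^q\asymp G^\ell$ and $b^{-rn}=N^{-m}$.

Fix a shift, and write $\bar x_i=\sum_{j=1}^q\xi_{ij}b^{-j}$ in base $b$. Define a corner $x^0$ and a curve $\pi$ by
$$x^0_i=\sum_{j\le r}\xi_{ij}b^{-j},\qquad \pi_i(t)=\sum_{j>r}\xi_{ij}t^{j-r}.$$
Thus $\bar x=x^0+b^{-r}\pi(1/b)$.

**Interpolation along the curve.** Let $c$ be any polynomial in $d$ variables of degree less than $n$. Then $t\mapsto c(x^0+b^{-r}\pi(t))$ has degree less than $S$. Lagrange interpolation gives
$$c(\bar x)=\sum_{t=0}^{S-1}\lambda_t\,c\big(x^0+b^{-r}\pi(t)\big),\tag{4}$$
where the weights $\lambda_t$ depend only on $b$ and $S$.

For integers $0\le t<S$, the value $\pi_i(t)$ is an integer in $[0,bS^q)$. With $K=b^nS^q$, the address
$$I_t=\sum_{i=1}^d\big(b^rx_i^0\cdot bS^q+\pi_i(t)\big)K^{i-1}$$
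is an integer in $[0,K^d)$, and $K^d\le M$. It determines $x^0$ and $\pi(t)$. It is linear in the digits $\xi_{ij}$, so it has the form allowed by Lemma 2(a).

**Local expansion.** Powers of linear forms span the homogeneous polynomials. Choose a set $\mathcal V$ of at most $d^{m-1}$ vectors with $\|v\|_1\le1$ such that the polynomials $\langle v,\cdot\rangle^{m-1}$ span those of degree $m-1$. Differentiation shows that the polynomials $\langle v,\cdot\rangle^j$ span the homogeneous polynomials of degree $j$, for every $j<m$.

Let $P$ be the Taylor polynomial of $f$ of degree $n-1$ at $x^0$. Since $\|x-x^0\|_\infty\le3b^{-r}$, we have $f(x)=P(x)+O(N^{-m})$. The derivatives of $P$ on the cube are bounded uniformly in $f$ and $x^0$. Expanding $P$ at $\bar x$ gives
$$f(x)=\sum_{v\in\mathcal V}\sum_{j<m}c_{v,j}(\bar x)\,\langle v,x-\bar x\rangle^j+O(N^{-m}).\tag{5}$$
Each $c_{v,j}$ is a fixed linear combination of derivatives of $P$. It is a polynomial of degree less than $n$ that is determined by $f$ and $x^0$, and it is linear in $f$.

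**The network.** For each pair $(v,t)$, a node in layer $\ell$ computes
$$U_{v,t}=I_t+\langle v,x-\bar x\rangle$$
at regular points. The second term has absolute value at most $2/N\le1/4$.

Suppose that $m\le k+1$. For each address $e$ that occurs, let $(x^0,\pi(t))$ be the pair it encodes. On $[e-\frac14,e+\frac14]$, prescribe the outgoing edge to be
$$U\ \longmapsto\ \lambda_t\sum_{j<m}c_{v,j}\big(x^0+b^{-r}\pi(t)\big)\,(U-e)^j .$$
Lemma 1 applies. By (4) and (5), the sum $F_s$ of these edges is within $O(N^{-m})=O(G^{-\ell m})$ of $f$ at every $s$-regular point. Lemma 3 now gives (b).

For (a), use $F_0$ alone and omit the alarms. Its last-layer edges do not depend on $\eta$. They are compactly supported and linear in $f$, so they are bounded on $\mathbb R$ uniformly over $f\in F_{d,n}$. The irregular set has measure at most $2d\eta$. Taking $\eta$ small enough makes its contribution to the $L^2$ error at most $G^{-\ell m}$.

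For (c), the case $m=1$ is covered by (b). Otherwise, let layer $\ell+1$ hold the offset $U-e$ and the $m$ tabulated coefficients for each node $U_{v,t}$. Each term of the polynomial above is a product of at most $m$ of these numbers.

At regular points the numbers lie in a bounded interval independent of $f$. Since $k\ge2$, the identity $4ab=(a+b)^2-(a-b)^2$ computes a product in two layers. Balanced product trees yield $F_s$ in layer $\ell+1+2\lceil\log_2m\rceil$, using $O(m^2)$ additional edges for each pair $(v,t)$. Apply Lemma 3.

For each shift there are at most $S|\mathcal V|\le n^2\ell d^m$ nodes $U_{v,t}$, each with $d\ell$ incoming edges. The total number of edges is $O_{\ell,m}(d^{m+4})$, and the frame does not depend on $G$. For $\ell=1$ and $m=k+1$, the width in (a) is at most $n^2d^{k+1}$. ∎

### A.7 Proof of Theorem 3

**The relation.** Replace every allowed edge by a polynomial of degree at most $k$. The output $p_\vartheta$ is a polynomial of degree at most $k^L$, with parameters $\vartheta\in\mathbb R^{(k+1)E}$.

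The $\binom{d+m}{d}$ entries of $j^mp_\vartheta(0)$ are polynomials in fewer than $\binom{d+m}{d}$ parameters. They are therefore algebraically dependent. Let $R\ne0$ be a relation among them. The family is invariant under translation of the input, so
$$R(j^mp_\vartheta(a))=0\qquad\text{for all }\vartheta\text{ and }a.\tag{6}$$

**Pieces along a line.** Let $g\in\mathcal A_G$. The *pattern* of an input records, for every edge, which half-open knot interval contains its argument. The two unbounded intervals are included. On the set of inputs with a given pattern, $g$ equals some $p_\vartheta$.

Consider a segment of a line on which the patterns of the first $l$ layers of edges are constant. The nodes of layer $l$ are polynomials of degree at most $k^l$ on this segment. Each is either constant or meets each knot at most $k^l$ times. By induction, every line is divided into open intervals of constant pattern by at most
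$$K=\big(1+E(G+2k+1)k^L\big)^L=O(G^L)$$
points.

**Transfer to the target.** Suppose that $R(j^mf)$ is not identically zero. By continuity, there are a closed cube $Q\subset(0,1)^d$ and a number $\delta>0$ such that $R$ has no zero within distance $\delta$ of $j^mf(a)$, for any $a\in Q$.

Put $\nu=\max\{m,k^L\}$ and $h=c/K$. For $a$ uniform in $Q$, consider the stencil $a+h\{0,\dots,\nu\}^d$. It lies in the unit cube when $G$ is large.

By Fubini's theorem, two neighboring stencil points have different patterns with probability at most $Kh/\mathrm{side}(Q)$. Choose $c>0$, independent of $G$ and $g$, so that the whole stencil has one pattern with probability at least $1/2$. By Markov's inequality, with probability at least $2/3$,
$$\max_{\text{stencil}}|f-g|\le\frac{3(\nu+1)^d}{|Q|}\,\|f-g\|_{L^1}.$$
Fix $a$ for which both events hold. Then $g=p_\vartheta$ on the stencil for some $\vartheta$.

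Let $T$ be the Taylor polynomial of $f$ of degree $m$ at $a$. On the stencil $|f-T|=o(h^m)$, uniformly in $a$. The polynomial $p_\vartheta-T$ has degree at most $\nu$, and such polynomials are determined by their values on $\{0,\dots,\nu\}^d$. Rescaling and using the equivalence of norms in finite dimension, we obtain
$$\|j^mp_\vartheta(a)-j^mf(a)\|\le C'h^{-m}\|f-g\|_{L^1}+o(1),$$
where $C'$ and the $o(1)$ term do not depend on $g$.

By (6), the left side exceeds $\delta$. Hence $\|f-g\|_{L^1}\ge c_fG^{-Lm}$ for all large $G$ and all $g\in\mathcal A_G$. This proves the first assertion.

The map $f\mapsto j^mf(0)$ is a linear bijection from the polynomials of degree at most $m$ onto $\mathbb R^{\binom{d+m}{d}}$. Thus $R(j^mf(0))\ne0$ for almost every such polynomial, which gives the second assertion. ∎
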